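# Sharp Analysis for ProxSkip with Varying Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal gradient descent converges for every sequence of step sizes in $[(1-\delta)/L,\,1/L]$. We show that ProxSkip does not, and we determine how much variation it tolerates. Suppose the step size may change after each proximal step. At the accelerated tuning, a periodic variation of relative size $\delta=\Theta(\kappa^{-1/4})$ makes ProxSkip diverge almost surely on a two-dimensional quadratic problem. Conversely, the accelerated rate survives every adaptive variation below this order, up to a factor $\sqrt{\log\kappa}$ that is not needed for quadratics. The best proximal operator complexity over all tunings is $\widetilde\Theta(\sqrt\kappa+\delta^2\kappa)\log(1/\varepsilon)$. If the step size may change at every iteration, the mean-square threshold drops to $\kappa^{-1/2}$ and the complexity is $\Theta(\sqrt\kappa+\delta\kappa)\log(1/\varepsilon)$. Finally, changing one coefficient of the algorithm restores $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ for all $\delta\le1/2$.

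## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)+\psi(x),$$

where $f$ is $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, and $\psi$ is proper, closed and convex. Cost is measured in calls to the proximal operator of $\psi$. In federated learning, each call is one communication.

ProxSkip (Mishchenko et al., 2022) takes gradient steps of size $\gamma$ and calls the proximal operator with probability $p$. It needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ calls, against $\mathcal O(\kappa\log(1/\varepsilon))$ for proximal gradient descent (PGD). Hu & Huang (2023) sharpened its analysis with a new Lyapunov function. They showed that acceleration persists as $\gamma,p\to0$ with the *horizon* $\gamma/p$ fixed, and that the largest step size need not be the best. They also cautioned that their step size rule rests on global constants, which may describe the problem poorly.

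It is therefore tempting to adjust the step size during the run, which is harmless for PGD. For ProxSkip, both known Lyapunov functions depend on the horizon, and a relative change $\delta$ can inflate them by a factor $1+\Theta(\delta)$. Paying this factor at every change allows only $\delta=\mathcal O(1/\kappa)$ per iteration, or $\delta=\mathcal O(1/\sqrt\kappa)$ per proximal step. We ask what the true limits are.

The closest earlier results concern Douglas–Rachford splitting and ADMM, which converge when the changes of step size are summable (He et al., 2000; Lorenz & Tran-Dinh, 2019; see also Atenas et al., 2025). Lorenz & Tran-Dinh also report numerical divergence without such a safeguard. Those results do not cover variation that persists forever. Moreover, ProxSkip lacks the residual term in the Douglas–Rachford descent inequality (Section 5.1). The instability we find is a parametric resonance, a classical mechanism (Landau & Lifshitz, 1976) that has also been observed for momentum methods under changing data or networks (Banman et al., 2022; Dvinskikh et al., 2026).

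Our contributions are as follows, and Table 1 summarizes them.

- For step sizes that change only after proximal steps, we prove a convergence theorem and a nearly matching almost sure divergence theorem (Section 3).
- For step sizes that may change at every iteration, we show that the threshold is quadratically smaller (Section 3).
- In both models we determine the complexity under the best choice of $(\gamma,p)$ (Section 3.1). The only gap is one logarithm, in the first model, for non-quadratic $f$.
- We show that the $\kappa^{-1/4}$ threshold persists in the continuous limit, so it is not a discretization effect (Section 4).
- We prove a transfer inequality that limits how fast error can move from the iterate into the control variate (Section 5).
- We give a modification of ProxSkip that has no threshold (Section 6).

| Method | Step size may change | Threshold for $\delta$ at $\gamma=1/L$, $p=\kappa^{-1/2}$ | Best complexity, divided by $\log(1/\varepsilon)$ |
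|---|---|---|---|
| ProxSkip | at every iteration | $\Theta(\kappa^{-1/2})$ | $\Theta(\sqrt\kappa+\delta\kappa)$ |
| ProxSkip, quadratic $f$ | after proximal steps | $\Theta(\kappa^{-1/4})$ | $\Theta(\sqrt\kappa+\delta^2\kappa)$ |
| ProxSkip, general $f$ | after proximal steps | $\widetilde\Theta(\kappa^{-1/4})$ | $\widetilde\Theta(\sqrt\kappa+\delta^2\kappa)$ |
| Section 6.2 | at every iteration | none | $\mathcal O(\sqrt\kappa)$ |

Table 1: Results for step sizes in $[(1-\delta)\gamma,\gamma]$ with $\delta\le1/2$.

The paper is theoretical, and we have not optimized the numerical constants.

## 2. Preliminary

Fix $p\in(0,1]$, a nominal step size $0<\gamma\le1/L$, and $\delta\in[0,1/2]$. Algorithm 1 is ProxSkip with $\gamma_t$ in place of $\gamma$.

**Algorithm 1** ProxSkip with varying step size

1. **for** $t=0,1,\dots$ **do**
2. &emsp;Choose $\gamma_t\in[(1-\delta)\gamma,\gamma]$ and set $\tau_t=\gamma_t/p$
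3. &emsp;$\hat x_{t+1}=x_t-\gamma_t(\nabla f(x_t)-h_t)$
4. &emsp;Draw an independent $\theta_t\sim\mathrm{Bernoulli}(p)$
5. &emsp;$x_{t+1}=\operatorname{prox}_{\tau_t\psi}(\hat x_{t+1}-\tau_th_t)$ if $\theta_t=1$, and $x_{t+1}=\hat x_{t+1}$ otherwise
6. &emsp;$h_{t+1}=h_t+\frac1{\tau_t}(x_{t+1}-\hat x_{t+1})$

A *round* is a maximal block of iterations whose only proximal step is its last one. Its length $K$ is geometric with mean $1/p$. We consider two classes of schedules.

- In an **iteration-wise schedule**, $\gamma_t$ is any function of $\theta_0,\dots,\theta_{t-1}$. This includes every rule based on past iterates and gradients.
- A **round-wise schedule** is an iteration-wise schedule that is constant within each round. In federated learning, it corresponds to a server that announces a step size at each communication.

Let $x_\star$ be the solution and $h_\star=\nabla f(x_\star)$. Let $(X_k,H_k)$ be the state after $k$ rounds, and let $\mathbb E_k$ denote expectation given these rounds. With the nominal horizon $\tau=\gamma/p$, the error is

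$$\Psi_k=\|X_k-x_\star\|^2+\tau^2\|H_k-h_\star\|^2 .$$

Our results are stated in terms of

$$a=\mu\tau,\qquad b=\frac1{L\tau},\qquad \nu=\min(a,b),\qquad \eta=\max(p,\nu).$$

Note that $ab=1/\kappa$ and $p\le\eta\le\min(b,1)$. We also set $\Lambda=1$ if $f$ is quadratic, and $\Lambda=\log(3+3L\tau)$ otherwise.

The following one-step estimate is due to Mishchenko et al. (2022). Appendix C.1 proves a more general form.

**Lemma 2.1.** *Let $d_t=\gamma_t\langle\nabla f(x_t)-h_\star,x_t-x_\star\rangle+\gamma_t^2\|h_t-h_\star\|^2$. Taking expectation over $\theta_t$,*

$$\mathbb E\big[\|x_{t+1}-x_\star\|^2+\tau_t^2\|h_{t+1}-h_\star\|^2\big]\le\|x_t-x_\star\|^2+\tau_t^2\|h_t-h_\star\|^2-d_t .$$

These inequalities do not telescope when $\tau_t$ varies.

## 3. New Analysis

For round-wise schedules we use the Lyapunov function of Hu & Huang (2023), with their parameter $\Delta$ equal to $1/2$ and the horizon frozen at its nominal value:

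$$\Phi_k=\Psi_k-\tau\langle X_k-x_\star,H_k-h_\star\rangle .$$

For $k\ge1$ we have $-H_k\in\partial\psi(X_k)$. The inner product is then nonpositive, so $\Psi_k\le\Phi_k\le\frac32\Psi_k$.

**Theorem 3.1.** *Let $\delta\le\frac1{600}\sqrt{\eta/\Lambda}$. For every round-wise schedule and every $k\ge1$,*

$$\mathbb E_k[\Phi_{k+1}]\le\Big(1-\frac\nu{13}\Big)\Phi_k .$$

This rate has the same order as with a constant step size. The next result shows that a restriction on $\delta$ is necessary.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds whenever $\delta\ge C_0\sqrt{a+b}$. There exist a quadratic $f$ on $\mathbb R^2$, a line with indicator function $\psi$, and a two-valued round-wise schedule, periodic in the round number, for which*

$$\limsup_{k\to\infty}\frac1k\log\|X_k-x_\star\|>0\quad\text{almost surely}$$

*for $h_0=0$ and every $x_0\ne x_\star$ on the line.*

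At the accelerated horizon $\tau=1/\sqrt{\mu L}$ we have $a=b=\eta=\kappa^{-1/2}$. The two theorems then locate the threshold at $\kappa^{-1/4}$, up to a factor $\mathcal O(\sqrt\Lambda)$. In particular, any fixed percentage of variation can cause divergence once $\kappa$ is large enough.

Changes inside a round are more harmful.

**Theorem 3.3.**

1. *If $\delta\le p/200$, then every iteration-wise schedule satisfies $\mathbb E_k[\Psi_{k+1}]\le\big(1-\frac{\min(a,p)}{128}\big)\Psi_k$ for $k\ge1$.*
2. *If $\delta\ge100(a+p)$, then there are a one-dimensional problem with quadratic $f$ and an iteration-wise schedule for which $\mathbb E[\Psi_k]$ grows exponentially.*

The schedule in part 2 simply lowers the step size when a round lasts longer than expected. Unlike Theorem 3.2, part 2 asserts divergence in mean square only.

### 3.1. Parameter Selection

A user who expects variation of size $\delta$ can buy stability by changing $\gamma$ and $p$. To measure the price, define for a class of schedules

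$$\frac1N=\sup_{\gamma\le1/L,\ p\le1}\ \inf\ \liminf_{k\to\infty}\Big(-\frac1k\log\mathbb E[\Psi_k]\Big).$$

The infimum is over all problems with constants $\mu,L$, all initial points, and all schedules in the class. Thus $N\log(1/\varepsilon)$ is the asymptotic worst-case proximal operator complexity under the best tuning.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge4$ and $0<\delta\le1/2$,*

$$c\,(\sqrt\kappa+\delta\kappa)\le N_{\rm iteration}\le C\,(\sqrt\kappa+\delta\kappa),$$

$$c\,(\sqrt\kappa+\delta^2\kappa)\le N_{\rm round}\le C\,\big(\sqrt\kappa+\delta^2\kappa\log(1/\delta)\big).$$

*If $f$ is restricted to be quadratic, with $\psi$ still arbitrary, the same bounds hold without the logarithm.*

The upper bounds use $\gamma=1/L$ and increase $p$ until Theorem 3.1 or 3.3 applies. For constant $\delta$, no tuning improves on the order of PGD.

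## 4. Continuous Limit

Letting $p\to0$ at a fixed horizon gives the algorithm ODEProx of Hu & Huang (2023). A round with horizon $\tau'$ follows the flow $\dot y=h-\nabla f(y)$ for time $\tau'T$, where $T\sim\mathrm{Exp}(1)$. It then performs the proximal step and the update of $h$ in Algorithm 1 with $\tau_t=\tau'$.

**Corollary 4.1.** *Let $\tau=1/\sqrt{\mu L}$, and let ODEProx choose a horizon in $[(1-\delta)\tau,\tau]$ before each round.*

1. *If $\delta\le\kappa^{-1/4}/(600\sqrt\Lambda)$, then $\mathbb E_k[\Phi_{k+1}]\le\big(1-\frac1{13\sqrt\kappa}\big)\Phi_k$ for $k\ge1$.*
2. *If $\delta\ge\sqrt2\,C_0\kappa^{-1/4}$, then some periodic choice of horizons diverges almost surely on a two-dimensional quadratic problem.*

## 5. Main Idea of Proof

From now on we assume

$$x_\star=h_\star=0,\qquad f\ge f(0)=0,\qquad\psi\ge\psi(0)=0 .$$

This loses no generality. The errors $(x_t-x_\star,h_t-h_\star)$ follow the same algorithm applied to $f(x_\star+\cdot)-f(x_\star)-\langle h_\star,\cdot\rangle$ and $\psi(x_\star+\cdot)-\psi(x_\star)+\langle h_\star,\cdot\rangle$.

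### 5.1. Intuition

This subsection is informal. Let $f$ be a narrow valley, and constrain $x$ to a line at a small angle $\alpha$ to it. Each round rotates the pair $(x,\tau h)$ by about $\alpha$ and damps it by about $\alpha^2+a+b$. Now raise $\tau$ when the error lies in $h$, and lower it when the error lies in $x$. Each half turn gains a fraction $\delta$ and loses a fraction of order $\alpha+(a+b)/\alpha$. For $\alpha=\sqrt{a+b}$, the gain wins once $\delta\gg\sqrt{a+b}$.

For the converse, we must show that no problem moves error from $x$ to $h$ much more cheaply. The Douglas–Rachford descent inequality contains the squared residual, so all motion is paid for. ProxSkip has no such term. In the limiting case $f=0$, with $\psi$ the indicator of $\{0\}$, a round multiplies $h$ by $1-pK$, and $\mathbb E(1-pK)^2=1-p$. The state moves by its own size while losing almost nothing. This degeneracy is closely related to the example in Section 5.1 of Hu & Huang (2023), and Theorem 3.3(2) exploits it. We therefore bound only the *decrease of $\|x\|^2$ over a whole round*, which requires function values in addition to monotonicity.

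### 5.2. Properties of a Round

Consider one round with a constant step size $\gamma\le1/L$, starting from $(x,h)$ with $-h\in\partial\psi(x)$. Let

$$y_0=x,\qquad g_j=\nabla f(y_j),\qquad y_{j+1}=y_j-\gamma(g_j-h).$$

The round ends at a state $(x^+,h^+)$ that satisfies

$$x^+-\tau h^+=y_K-\tau h,\qquad -h^+\in\partial\psi(x^+). \tag{1}$$

These are the invariance and monotonicity properties isolated by Hu & Huang (2023). Define the nonnegative quantities

$$m=-\tau\langle x,h\rangle,\qquad m^+=-\tau\langle x^+,h^+\rangle,$$

$$D=\sum_{j\ge0}\gamma(1-p)^j\langle g_j,y_j\rangle,\qquad Q=D+p\tau^2\|h\|^2+m .$$

**Lemma 5.1** (Dissipation). *We have $\|x\|^2+\tau^2\|h\|^2\le6Q/\nu$, and*

$$\mathbb E\big[\|x^+\|^2+\tau^2\|h^+\|^2+2m^+\big]\le\|x\|^2+\tau^2\|h\|^2-(Q-m). \tag{2}$$

**Lemma 5.2** (Displacement). *Let $n\ge1$, $s=n\gamma$ and $A=\sum_{j<n}\gamma\langle g_j,y_j\rangle+s^2\|h\|^2$. For all $j\le n$,*

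$$\|y_j-x\|\le4\sqrt{A\log(3+2Ls)} .$$

*If $f$ is quadratic, then $\|y_j-x\|\le3\sqrt A$.*

**Lemma 5.3** (Transfer).

$$\|x\|^2-\mathbb E\|x^+\|^2\le44\sqrt{\Lambda/\eta}\;Q+2\,\mathbb E[m^+]. \tag{3}$$

Lemma 5.1 alone would give (3) with the coefficient $6/\nu$. At the accelerated horizon, Lemma 5.3 lowers this from order $\sqrt\kappa$ to order $\kappa^{1/4}\sqrt\Lambda$. Theorem 3.1 then follows from a weighted sum of (2) and (3).

## 6. Extensions

### 6.1. Federated Learning

The divergence in Theorem 3.2 occurs with two clients. Let $u$ be a unit vector along the line and $u^\perp$ a unit normal. Give the clients the losses $f_\pm(v)=f(v_1u\pm v_2u^\perp)$ on $\mathbb R^2$, and start both at $(1,0)$ with zero control variates. Their states remain mirror images under $v_2\mapsto-v_2$, so averaging sets $v_2=0$. The first client therefore reproduces the iterates of Theorem 3.2.

### 6.2. ProxSkip without a Threshold

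Replace Line 6 of Algorithm 1 by

$$h_{t+1}=h_t+\frac{\tau_t}{\tau^2}\,(x_{t+1}-\hat x_{t+1}). \tag{4}$$

This agrees with ProxSkip when $\gamma_t=\gamma$. Damping this update by a constant factor is a known device (Condat et al., 2022). The point of (4) is that the coefficient is *proportional* to the current step size, whereas in ProxSkip it is inversely proportional.

**Theorem 6.1.** *With the update (4), for every $\delta\le1/2$, every iteration-wise schedule and every $k\ge0$,*

$$\mathbb E_k[\Psi_{k+1}]\le\Big(1-\frac{\min(a,p)}{128}\Big)\Psi_k .$$

*For $\gamma=1/L$ and $p=\kappa^{-1/2}$, the proximal operator complexity is $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$.*

## 7. Conclusion

The acceleration of ProxSkip depends on keeping its horizon nearly constant. The tolerated relative variation has order $\kappa^{-1/2}$ if changes can occur within rounds, and order $\kappa^{-1/4}$ if they occur only between rounds. Beyond these thresholds, the best complexity degrades to that of PGD, unless the control variate is updated as in (4). We do not know whether the logarithmic factor for non-quadratic $f$ can be removed.

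---

## A. Round-wise Schedules: Convergence

### A.1. Useful Lemmas

For $g=\nabla f(y)$ and $\gamma\le1/L$ we use the standard bounds

$$\max\big(f(y),\ \mu\|y\|^2,\ \|g\|^2/L\big)\le\langle g,y\rangle,\qquad\|y-\gamma g\|^2\le\|y\|^2-\gamma\langle g,y\rangle. \tag{5}$$

The sequence $y_j$ is gradient descent on $f-\langle h,\cdot\rangle$, so it is bounded. For any bounded sequence $v_j$,

$$\mathbb E\sum_{j<K}\gamma v_j=\sum_{j\ge0}\gamma(1-p)^jv_j=\tau\,\mathbb E[v_{K-1}]. \tag{6}$$

Put $G=\tau\,\mathbb E[g_{K-1}]$. Since $D=\tau\,\mathbb E\langle g_{K-1},y_{K-1}\rangle$, equations (5), (6) and Jensen's inequality give

$$\mathbb E[y_K]=x+\tau h-G,\qquad\|\mathbb E[y_{K-1}]\|^2\le D/a,\qquad\|G\|^2\le D/b. \tag{7}$$

*Proof of Lemma 5.1.* Since $y_{j+1}-\gamma h=y_j-\gamma g_j$, (5) gives

$$\|y_{j+1}\|^2-\|y_j\|^2\le2\gamma\langle h,y_{j+1}\rangle-\gamma^2\|h\|^2-\gamma\langle g_j,y_j\rangle .$$

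Summing over $j<K$ and applying (6),

$$\mathbb E\|y_K\|^2-2\tau\langle h,\mathbb E[y_K]\rangle\le\|x\|^2-p\tau^2\|h\|^2-D .$$

Add $\tau^2\|h\|^2$ to both sides. By (1), the left side becomes $\mathbb E\|x^+-\tau h^+\|^2$, which proves (2).

Next, $\mathbb E[y_{K-1}]=\mathbb E[y_K]-p(\tau h-G)$. Hence $x+\tau h=\mathbb E[y_{K-1}]+(1-p)G+p\tau h$. By (7) and $\nu\le1$,

$$\|x\|^2+\tau^2\|h\|^2=\|x+\tau h\|^2+2m\le3\Big(\frac Da+\frac Db+p^2\tau^2\|h\|^2\Big)+2m\le\frac{6Q}\nu .\qquad\square$$

*Proof of Lemma 5.2.* Write $f_j=f(y_j)$ and $\Sigma=\sum_{j<n}\gamma\langle g_j,y_j\rangle$, so that $\sum_{j<n}\gamma f_j\le\Sigma$. If $A=0$, the sequence is constant. Assume $A>0$.

**Step 1 (bound the initial value)** Convexity gives

$$f_{i+1}\ge f_i+\gamma\langle g_i,h-g_i\rangle\ge f_i-\tfrac32\gamma\|g_i\|^2-\tfrac12\gamma\|h\|^2 .$$

Thus $f_0\le f_j+\frac32L\Sigma+\frac s2\|h\|^2$ for all $j<n$. Multiplying by $\gamma$ and summing over $j<n$ yields $sf_0\le(1+2Ls)A$.

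**Step 2 (descend on a logarithmic scale)** Smoothness and $\gamma L\le1$ give

$$f_{j+1}\le f_j+\gamma\langle g_j,h-g_j\rangle+\tfrac\gamma2\|h-g_j\|^2=f_j+\tfrac\gamma2\big(\|h\|^2-\|g_j\|^2\big).$$

Let $\phi=A/s$ and $\ell=\log(3+2Ls)\ge1$. By concavity of the logarithm,

$$\log\frac{f_{j+1}+\phi}{f_j+\phi}\le\frac{\gamma\|h\|^2}{2\phi}-\frac{\gamma\|g_j\|^2}{2(f_j+\phi)} .$$

Summing, and using $f_n\ge0$ and Step 1,

$$\sum_{j<n}\frac{\gamma\|g_j\|^2}{f_j+\phi}\le2\log\Big(1+\frac{sf_0}A\Big)+\frac{s^2\|h\|^2}A\le3\ell .$$

Also $\sum_{j<n}\gamma(f_j+\phi)\le2A$. By Cauchy–Schwarz, $\sum_{j<n}\gamma\|g_j\|\le\sqrt{6\ell A}$. Therefore $\|y_j-x\|\le s\|h\|+\sqrt{6\ell A}\le4\sqrt{\ell A}$.

**Step 3 (quadratic case)** Let $P$ be the Hessian of $f$. Write $y_j=v_j+r_j$ with

$$v_j=(I-\gamma P)^jx,\qquad r_j=\gamma\sum_{i<j}(I-\gamma P)^ih .$$

For $j\le n$ we have $\|r_j\|\le s\|h\|$ and $\|Pr_j\|\le\|h\|$. Hence

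$$\sum_{i<n}\gamma\langle Pv_i,v_i\rangle\le2\Sigma+2\sum_{i<n}\gamma\langle Pr_i,r_i\rangle\le2A .$$

Since $(1-q)^2\le1-q^2$ on $[0,1]$, diagonalizing $P$ gives

$$\|x-v_j\|^2\le\|x\|^2-\|v_j\|^2\le2\sum_{i<j}\gamma\langle Pv_i,v_i\rangle\le4A .$$

Thus $\|y_j-x\|\le2\sqrt A+s\|h\|\le3\sqrt A$. $\square$

*Proof of Lemma 5.3.*

**Step 1 (use convexity of $\psi$)** By (1) and (7), $\mathbb E[x^+]=x-G+\tau\mathbb E[h^+]$. Hence

$$\|x\|^2-\mathbb E\|x^+\|^2\le2\langle x,x-\mathbb E[x^+]\rangle=2\langle G,x\rangle+2\tau\,\mathbb E\langle-h^+,x\rangle .$$

The subgradient inequality at $x^+$ and $\psi(x^+)\ge0$ give $\tau\langle-h^+,x\rangle\le\tau\psi(x)+m^+$. The subgradient inequality at $x$ and $\psi(0)=0$ give $\tau\psi(x)\le m\le Q$. It therefore suffices to prove

$$\langle G,x\rangle\le21\sqrt{\Lambda/\eta}\;Q. \tag{8}$$

**Step 2 (find an early iterate with a small value)** Take $n=\lceil\sqrt\eta/(2p)\rceil$ in Lemma 5.2. For $j<n$ we have $(1-p)^j\ge1-jp\ge1/2$, so $\Sigma\le2D$. Since $p\le\eta\le1$,

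$$\tfrac12\tau\sqrt\eta\le s\le\tfrac32\tau\sqrt\eta .$$

By Lemma 5.1 and the definition of $Q$, we have $\tau^2\|h\|^2\le\min(Q/p,\,6Q/\nu)\le6Q/\eta$. Consequently $A\le2Q+\frac{27}2Q\le16Q$. Choose $j<n$ minimizing $f_j$. Then

$$\tau f_j\le\frac{\tau\Sigma}s\le\frac{4D}{\sqrt\eta},\qquad\|y_j-x\|\le16\sqrt{\Lambda Q}.$$

**Step 3 (use convexity of $f$)** For every $i$, convexity and $f_i\ge0$ give $\langle g_i,y_j\rangle\le\langle g_i,y_i\rangle+f_j$. Take $i=K-1$ and average to obtain

$$\langle G,y_j\rangle\le D+\tau f_j\le5D/\sqrt\eta .$$

By (7) and $\eta\le b$, we also have $\langle G,x-y_j\rangle\le\sqrt{D/\eta}\cdot16\sqrt{\Lambda Q}$. Adding the two bounds proves (8). $\square$

### A.2. Proof of Theorem 3.1

Condition on the first $k$ rounds, and let $\gamma'$ be the next step size. Apply the lemmas with $\gamma'$ in place of $\gamma$, so that $m,m^+,Q$ refer to this round. Its parameters, marked by primes, satisfy

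$$(1-\delta)\tau\le\tau'\le\tau,\qquad\nu'\ge(1-\delta)\nu,\qquad\eta'\ge(1-\delta)\eta,\qquad\Lambda'\le\Lambda .$$

Let $\rho=\tau^2/\tau'^2$. Since $\delta\le1/600$, we have $1\le\rho\le1+3\delta$. Add $\rho$ times (2) and $\rho-1$ times (3):

$$\mathbb E_k[\Psi_{k+1}+2m^+]\le\Psi_k-\rho(Q-m)+132\,\delta\sqrt{\Lambda'/\eta'}\;Q\le\Psi_k+m-\tfrac34Q .$$

Because $\tau'\le\tau\le2\tau'$, we have $\Psi_k+m\le\Phi_k$ and $\Phi_{k+1}\le\Psi_{k+1}+2m^+$. Finally, Lemma 5.1 gives

$$\tfrac34Q\ge\tfrac18(1-\delta)^3\nu\,\Psi_k\ge\tfrac1{12}(1-\delta)^3\nu\,\Phi_k\ge\tfrac{\nu}{13}\Phi_k .\qquad\square$$

## B. Round-wise Schedules: Divergence

*Proof of Theorem 3.2.* Let

$$n=\Big\lfloor\frac\pi{2\sqrt{a+b}}\Big\rfloor,\qquad\alpha=\frac\pi{2n},\qquad\delta_1=\beta\alpha .$$

We first choose a large absolute constant $\beta$, and then a sufficiently large $C_0\ge2\beta$. We have $\sqrt{a+b}\le\alpha\le2\sqrt{a+b}\le1/C_0$. Thus $\delta_1\le\delta$, and $\alpha$ can be made as small as needed in terms of $\beta$. In particular, we assume $\delta_1^2\le\alpha$.

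Constants in $\mathcal O(\cdot)$ are absolute, whereas $o(\alpha)$ may depend on $\beta$. We write $\mathcal O_q(r)$ for a random quantity whose $L^q$ norm is $\mathcal O(r)$.

Let $c=\cos\alpha$, $s=\sin\alpha$, $u=(c,s)$ and $u^\perp=(-s,c)$. Take $f(x)=\frac12(\lambda_1x_1^2+\lambda_2x_2^2)$ with $\lambda_1=\mu$ and $\lambda_2=L$, and let $\psi$ be the indicator of $\mathbb Ru$. One period of the schedule consists of $n$ rounds with step size $(1-\delta_1)\gamma$, followed by $n$ rounds with step size $\gamma$.

**Step 1 (one round)** Consider a round with step size $\gamma'$ and parameters $\tau',a',b'$. We have $p,a'\le\alpha^2$ and $b'\le2\alpha^2$. Write its initial state as $x=z_1u$ and $\tau'h=z_2u^\perp$. Put

$$T=pK,\qquad q_i=(1-\gamma'\lambda_i)^K,\qquad w_i=p\sum_{j<K}(1-\gamma'\lambda_i)^j .$$

Coordinate $i$ of $y_K$ is $q_ix_i+w_i\tau'h_i$. The next state has the same form, with $z_1^+=\langle y_K,u\rangle$ and $z_2^+=z_2-\langle y_K,u^\perp\rangle$. That is, $z^+=Mz$, where

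$$M=\begin{pmatrix}c^2q_1+s^2q_2&cs(w_2-w_1)\\cs(q_1-q_2)&1-s^2w_1-c^2w_2\end{pmatrix}.$$

The variable $T$ has mean $1$, variance $1-p$, and moments $\mathbb E[T^j]\le j!$. Moreover,

$$\begin{gathered}0\le1-q_1\le a'T,\qquad0\le T-w_1\le a'T^2,\qquad0\le w_2\le b',\\0\le q_2\le1,\qquad\mathbb E[q_2]\le b',\qquad q_1\ge e^{-T},\qquad Tq_2\le b'q_1 .\end{gathered} \tag{9}$$

The first five bounds follow from Bernoulli's inequality and geometric sums. For the last two, $\kappa=1/(ab)\ge2$ gives $q_1\ge e^{-2a'T}$ and $q_2/q_1\le e^{-\gamma'(L-\mu)K}\le e^{-T/(2b')}$.

Let $R$ be the rotation by $\alpha$. By (9),

$$M=R-\alpha(T-1)e_1e_2^\top+\mathcal E,\qquad\|\mathcal E\|=\mathcal O\big(\alpha^2(1+T)^2+\alpha q_2\big).$$

Since $\mathbb E[q_2^2]\le2\alpha^2$, it follows that

$$\mathcal E=\mathcal O_2(\alpha^2),\qquad M-R=\mathcal O_6(\alpha),\qquad\mathbb E[M]-R=\mathcal O(\alpha^2). \tag{10}$$

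Also $\det M=c^2q_1(1-w_2)+s^2q_2(1-w_1)\ge q_1/2$ and $\|M\|=\mathcal O(1+T)$. Using $\|M^{-1}\|=\|M\|/\det M$, we get

$$\big|\log\|Mz\|\big|=\mathcal O(1+T)\quad\text{for all unit vectors }z. \tag{11}$$

**Step 2 (a quarter turn)** For $n$ consecutive rounds with the same step size, set

$$Y_k=R^{-k}M_k\cdots M_1,\qquad U_k=R^{-k}(M_k-R)R^{k-1}.$$

Then $Y_0=I$ and $Y_k-Y_{k-1}=U_kY_{k-1}$.

The inequalities of Burkholder (1973) and Minkowski imply that real martingale differences $\xi_k$ satisfy $\|\sum\xi_k\|_{L^6}^2=\mathcal O\big(\sum\|\xi_k\|_{L^6}^2\big)$. Let $Z_{k-1}$ be matrices that depend only on the first $k-1$ rounds. Center $U_k$, apply this inequality entrywise, and use (10). For $j\le n$,

$$\Big\|\sum_{k\le j}U_kZ_{k-1}\Big\|_{L^6}=\mathcal O(\sqrt n\,\alpha+n\alpha^2)\max_k\|Z_k\|_{L^6}=\mathcal O(\sqrt\alpha)\max_k\|Z_k\|_{L^6}.$$

Take $Z=Y$. The finite number $\epsilon=\max_{k\le n}\|Y_k-I\|_{L^6}$ satisfies $\epsilon\le\mathcal O(\sqrt\alpha)(1+\epsilon)$, so $\epsilon=\mathcal O(\sqrt\alpha)$. Now take $Z=Y-I$ to get $Y_n=I+\sum_kU_k+\mathcal O_6(\alpha)$. By (10),

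$$Y_n=I-\alpha\sum_{k=1}^n(T_k-1)R^{-k}e_1e_2^\top R^{k-1}+\mathcal O_2(\alpha).$$

**Step 3 (one period)** Let $J=R^n$, the rotation by $\pi/2$. When the step size rises, the coordinates $z$ are multiplied by $S=\operatorname{diag}(1,(1-\delta_1)^{-1})$. When it falls, they are multiplied by $S^{-1}$. Let $Y,Y'$ be the independent matrices $Y_n$ of the two blocks. One period maps $z$ to $S^{-1}JY'SJYz=-Bz$, where

$$B=\operatorname{diag}\big((1-\delta_1)^{-1},\,1-\delta_1\big)\cdot(SJ)^{-1}Y'(SJ)\cdot Y .$$

By Step 2 and $\delta_1\le\sqrt\alpha$, we have $B-I=\mathcal O_6(\sqrt\alpha)$ and

$$B=I+\delta_1\operatorname{diag}(1,-1)+\Gamma+\mathcal O_2(\alpha),\qquad\Gamma=-\alpha\sum_{k=1}^{2n}(T_k-1)R^{-k}e_1e_2^\top R^{k-1}.$$

Fix $z=(\cos\varphi,\sin\varphi)$ and put $v=3\pi\alpha/8$. Since $2n\alpha=\pi$ and $\int_0^\pi\sin^4=3\pi/8$, a Riemann sum gives

$$\mathbb E\langle Jz,\Gamma z\rangle^2=(1-p)\alpha^2\sum_{k=1}^{2n}\sin^2(\varphi+k\alpha)\sin^2(\varphi+(k-1)\alpha)=v+\mathcal O(\alpha^2).$$

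Write $(B-I)z=\xi z+\omega Jz$. Then $\xi,\omega=\mathcal O_6(\sqrt\alpha)$ and, uniformly in $\varphi$,

$$\mathbb E[\xi]=\delta_1\cos2\varphi+\mathcal O(\alpha),\qquad\mathbb E[\omega]=-\delta_1\sin2\varphi+\mathcal O(\alpha),\qquad\mathbb E[\omega^2]=v+o(\alpha). \tag{12}$$

**Step 4 (a function with positive drift)** Growth of the mean does not imply almost sure growth, because the noise can push the state toward the contracting axis. We track the radius and the angle together, in the spirit of Khasminskii (1967). Let

$$W(z)=\log\|z\|+\lambda\chi(\arg z),\qquad\chi(\varphi)=-\sin^4\varphi,\qquad\lambda=\frac{\delta_1}v=\frac{8\beta}{3\pi}.$$

Note that $W(-z)=W(z)$, and that $W(Bz)-W(z)$ depends only on the direction of $z$.

Put $r^2=\xi^2+\omega^2$. On the event $\|B-I\|\le1/2$, we have $\log\|Bz\|=\xi+\mathcal O(r^2)$, and the angle changes by $\arctan\frac\omega{1+\xi}=\omega+\mathcal O(r^2)$. On this event,

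$$W(Bz)-W(z)=\xi+\mathcal O(r^2)+\lambda\chi'(\varphi)\big(\omega+\mathcal O(r^2)\big)+\tfrac\lambda2\chi''(\varphi)\,\omega^2+\mathcal O(\lambda r^3).$$

The complementary event has probability $\mathcal O(\alpha^3)$ by Markov's inequality. By (11), $\log\|Bz\|=\mathcal O_6(1/\alpha)$. Hölder's inequality then shows that this event contributes only $o(\alpha)$ to the expectation of the left side, and to those of $\xi$, $\lambda\omega$ and $\lambda\omega^2$.

Let $\sigma=\sin^2\varphi$ and $\zeta=\sigma\sqrt{1-\sigma}$. Direct differentiation gives

$$-\chi'(\varphi)\sin2\varphi=8\zeta^2,\qquad|\chi'(\varphi)|\le4\zeta,\qquad\cos2\varphi+\tfrac12\chi''(\varphi)=1-8\sigma(1-\sigma)\ge1-8\zeta .$$

Now use (12), $\lambda v=\delta_1$ and $\lambda\alpha\le\delta_1$. For an absolute constant $C$,

$$\begin{aligned}\mathbb E[W(Bz)]-W(z)&\ge\delta_1\big(1-C\zeta+8\lambda\zeta^2\big)-C\alpha-o(\alpha)\\&\ge\delta_1\Big(1-\frac{C^2}{32\lambda}-\frac C\beta\Big)-o(\alpha)\ \ge\ \frac{\delta_1}2 .\end{aligned}$$

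The last inequality holds for all $z\neq0$ once $\beta$, and then $C_0$, are large enough.

**Step 5 (almost sure growth)** Let $z^{(j)}$ be the state after $j$ periods. The increments of $W(z^{(j)})$ have conditional mean at least $\delta_1/2$, and by (11) they are bounded in $L^2$. The strong law for martingales and the boundedness of $\chi$ give

$$\liminf_{j\to\infty}\frac1j\log\|z^{(j)}\|\ge\frac{\delta_1}2\quad\text{almost surely}.$$

It remains to pass from $z$ to the iterate. Almost surely, infinitely many periods begin with a round in which $T\ge1$. In such a round, $w_1-w_2$ is bounded below by a positive deterministic constant, and

$$|z_1|+|z_1^+|\ge cs\,(w_1-w_2)\,|z_2| .$$

For these periods, $\|X_{2nj}\|+\|X_{2nj+1}\|$ is at least a fixed positive multiple of $\|z^{(j)}\|$. $\square$

## C. Iteration-wise Schedules

### C.1. One Step

Let $\bar\tau\ge\tau_t$, and suppose $h_{t+1}=h_t+(\tau_t/\bar\tau^2)(x_{t+1}-\hat x_{t+1})$. We show that, in expectation over $\theta_t$,

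$$\mathbb E\big[\|x_{t+1}\|^2+\bar\tau^2\|h_{t+1}\|^2\big]\le\|x_t\|^2+\bar\tau^2\|h_t\|^2-d_t. \tag{13}$$

The case $\bar\tau=\tau_t$ is Lemma 2.1, and the case $\bar\tau=\tau$ is the update (4).

Write $\hat x=\hat x_{t+1}$. If $\theta_t=1$, let $r=x_{t+1}-\hat x$. Then $-(h_t+r/\tau_t)\in\partial\psi(x_{t+1})$, so $\langle\hat x+r,\tau_th_t+r\rangle\le0$. Hence

$$\begin{aligned}\|x_{t+1}\|^2+\bar\tau^2\|h_{t+1}\|^2&=\|\hat x\|^2+\bar\tau^2\|h_t\|^2+2\langle\hat x+\tau_th_t,r\rangle+(1+\tau_t^2/\bar\tau^2)\|r\|^2\\&\le\|\hat x\|^2+\bar\tau^2\|h_t\|^2-2\tau_t\langle\hat x,h_t\rangle .\end{aligned}$$

The left side of (13) is therefore at most

$$\|\hat x\|^2-2\gamma_t\langle\hat x,h_t\rangle+\bar\tau^2\|h_t\|^2=\|x_t-\gamma_t\nabla f(x_t)\|^2+(\bar\tau^2-\gamma_t^2)\|h_t\|^2,$$

and (5) gives (13). $\square$

### C.2. Convergence

*Proof of Theorems 3.3(1) and 6.1.* Condition on the first $k$ rounds, and let $t$ be an iteration of the next round, so that $h_t=H_k$. Set $e_t=x_t-X_k$ during this round, and set $e=0$ at its end. Then

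$$e_{t+1}=(1-\theta_t)\hat e,\qquad\hat e=\hat x_{t+1}-X_k=e_t+\gamma_t(h_t-\nabla f(x_t)).$$

**Step 1 (freeze the horizon)** We claim that, under the assumptions of either theorem,

$$\mathbb E\big[\|x_{t+1}\|^2+\tau^2\|h_{t+1}\|^2\big]\le\|x_t\|^2+\tau^2\|h_t\|^2-\tfrac{63}{64}d_t+\tfrac{p^2}{32}\|\hat e\|^2. \tag{14}$$

For Theorem 6.1, this follows from (13) with $\bar\tau=\tau$.

For Theorem 3.3(1), the inclusion $-H_k\in\partial\psi(X_k)$ gives $X_k=\operatorname{prox}_{\tau_t\psi}(X_k-\tau_th_t)$. Since $I-\operatorname{prox}_{\tau_t\psi}$ is nonexpansive, $\tau_t\|h_{t+1}-h_t\|\le\theta_t\|\hat e\|$. Moreover, $\tau^2/\tau_t^2-1\le3\delta\le p/64$. Therefore

$$(\tau^2-\tau_t^2)\big(\mathbb E\|h_{t+1}\|^2-\|h_t\|^2\big)\le\tfrac{p^2}{64}\big(\tau_t^2\|h_t\|^2+2\|\hat e\|^2\big)\le\tfrac1{64}d_t+\tfrac{p^2}{32}\|\hat e\|^2 .$$

Adding Lemma 2.1 proves (14).

**Step 2 (charge the displacement)** Define

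$$V_t=\|x_t\|^2+\tau^2\|h_t\|^2+\tfrac p{16}\|e_t\|^2 .$$

By (5), $\|\hat e-e_t\|^2\le2d_t$. Young's inequality with parameter $p/4$ gives

$$\big(1-\tfrac p2\big)\|\hat e\|^2\le\big(1-\tfrac p4\big)\|e_t\|^2+\tfrac8p\,d_t .$$

Combining this with (14) and $\mathbb E\|e_{t+1}\|^2=(1-p)\|\hat e\|^2$, we obtain

$$\mathbb E[V_{t+1}]\le V_t-\tfrac{31}{64}d_t-\tfrac{p^2}{64}\|e_t\|^2 .$$

**Step 3 (sum over the round)** Let $\zeta=\min(\gamma\mu,p^2)$. Since $\gamma_t\ge\gamma/2$, we have $d_t\ge\frac\zeta4(\|x_t\|^2+\tau^2\|h_t\|^2)$. Also $\|X_k\|^2\le2\|x_t\|^2+2\|e_t\|^2$. Thus every iteration of the round satisfies

$$\mathbb E[V_{t+1}]\le V_t-\tfrac\zeta{128}\Psi_k .$$

The function $V$ equals $\Psi_k$ at the start of the round and $\Psi_{k+1}$ at its end. Optional stopping for nonnegative supermartingales gives

$$\mathbb E_k[\Psi_{k+1}]+\tfrac\zeta{128}\Psi_k\,\mathbb E[K]\le\Psi_k .$$

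Finally, $\zeta\,\mathbb E[K]=\min(a,p)$. $\square$

### C.3. Divergence

*Proof of Theorem 3.3(2).* The assumption implies $a,p\le1/200$. Let $f(x)=\mu x^2/2$, let $\psi$ be the indicator of $\{0\}$, and start from $(x_0,h_0)=(0,1)$. In each round, use $\gamma$ for the first $n=\lceil1/p\rceil$ iterations and $(1-\delta)\gamma$ afterwards.

A round with step sizes $\gamma_{(1)},\dots,\gamma_{(K)}$ multiplies $h$ by

$$Z=1-\frac p{\gamma_{(K)}}\cdot\frac{1-\prod_j(1-\mu\gamma_{(j)})}\mu .$$

The last fraction differs from $\sum_j\gamma_{(j)}$ by at most $\mu\gamma^2K^2/2$. With $T=pK$, this gives

$$-Z=T-1+\frac{pn\delta}{1-\delta}\mathbf 1_{K>n}+\mathcal E,\qquad|\mathcal E|\le aT^2 .$$

By memorylessness, $\mathbb E[(T-1)\mathbf 1_{K>n}]=pn(1-p)^n\ge1/8$. Since $\mathbb E(T-1)^2=1-p$ and $\mathbb E[T^4]\le24$,

$$\|Z\|_{L^2}\ge\sqrt{1-p+\delta/4}-5a\ge\sqrt{1+25a}-5a>1 .$$

The rounds are independent, so $\mathbb E[\Psi_k]=\tau^2(\mathbb E[Z^2])^k$ grows exponentially. $\square$

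## D. Parameter Selection and Continuous Limit

*Proof of Theorem 3.4.*

**Step 1 (upper bounds)** The iterates of the first round are bounded, so $\mathbb E[\Psi_1]<\infty$. Take $\gamma=1/L$ and $p\ge\kappa^{-1/2}$. Then $\eta=p$ and $\nu=\min(a,p)=1/(\kappa p)$. Whenever Theorem 3.1 or 3.3(1) applies, it gives $N\le128\,\kappa p$. Choose $p=\max(\kappa^{-1/2},p_0)$, where

- $p_0=200\,\delta$ for iteration-wise schedules;
- $p_0=600^2\delta^2$ for round-wise schedules and quadratic $f$;
- $p_0=5\cdot600^2\delta^2\log(1/\delta)$ for round-wise schedules and general $f$.

In the last case $p\ge\delta^2$, so $\Lambda\le\log(6/\delta^2)\le5\log(1/\delta)$. In each case the condition on $\delta$ holds.

If $p_0>1$, take $p=1$ instead. Algorithm 1 is then PGD, so $\|x_{t+1}\|\le(1-\frac1{2\kappa})\|x_t\|$. Moreover, $h_{t+1}=\nabla f(x_t)+(x_{t+1}-x_t)/\gamma_t$ has norm at most $5L\|x_t\|$. Hence $N\le\kappa\le\kappa p_0$.

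**Step 2 (no tuning has a rate above $4\nu$)** Fix any $(\gamma,p)$ and use the constant schedule in dimension one. Note that $\nu\le\kappa^{-1/2}\le1/2$.

- If $\nu=a$, take $f=\mu x^2/2$, $\psi=0$ and $(x_0,h_0)=(1,0)$. A round multiplies $x$ by $(1-\gamma\mu)^K$, whose mean is at least $1-a$.
- If $\nu=b$, take $f=Lx^2/2$, $\psi$ the indicator of $\{0\}$, and $(x_0,h_0)=(0,1)$. A round multiplies $h$ by $1-b+b(1-\gamma L)^K\ge1-b$.

In both cases $\mathbb E[\Psi_k]\ge(1-\nu)^{2k}\Psi_0$. The worst-case rate is therefore at most $4\nu\le4/\sqrt\kappa$.

**Step 3 (stability forces $\nu$ to be small)** Suppose the worst-case rate of $(\gamma,p)$ is positive. For round-wise schedules, the proof of Theorem 3.2 shows that $\Psi_{2nj}\to\infty$ almost surely unless $a+b>\delta^2/C_0^2$. By Fatou's lemma, this inequality must hold. For iteration-wise schedules, Theorem 3.3(2) and $p\le b$ give $a+b>\delta/100$. Since

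$$\nu=\frac1{\kappa\max(a,b)}\le\frac2{\kappa(a+b)},$$

Step 2 bounds the rate by $8C_0^2/(\delta^2\kappa)$ and $800/(\delta\kappa)$, respectively. Every example used has quadratic $f$, so the lower bounds hold for that class too. $\square$

*Proof of Corollary 4.1.* For part 1, fix a state with $-h\in\partial\psi(x)$ and a horizon $\tau'\in[(1-\delta)\tau,\tau]$. For each $p\le\kappa^{-1/2}$, Appendix A.2 gives the claimed contraction for one ProxSkip round with step size $p\tau'$. Couple these rounds by $K=\lceil-T/\log(1-p)\rceil$ with $T\sim\mathrm{Exp}(1)$. As $p\to0$, we have $pK\to T$, and Euler's method converges to the flow. The final states therefore converge almost surely to that of ODEProx. Since $\Phi\ge0$, Fatou's lemma preserves the inequality.

For part 2, an ODEProx round on the problem of Appendix B has the same matrix $M$, with

$$q_i=e^{-\lambda_i\tau'T},\qquad w_i=\int_0^Te^{-\lambda_i\tau't}\,\mathrm dt .$$

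These satisfy (9). The variable $T$ has mean $1$, variance $1$ and moments $j!$, and $w_1-w_2$ is bounded below by a positive constant on $\{T\ge1\}$. Appendix B uses no other property of a round, so its proof applies with $p=0$. $\square$
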